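\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PX}{\mathbf P_X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\Large\textbf{Overflow-Only Algorithms for Monotone Inverse Variational
Inequalities: An Arcsine Law for the Optimal Rate}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
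\end{center}

\section*{Abstract}
An inverse variational inequality (IVI) asks for a control $x$ whose response
$F(x)$ lies in a target set $X$ and is supported by $x$. Projection methods
observe $F(x)$ and know $X$. We ask what can be achieved when only the overflow
$F(x)-\PX[F(x)]$ is observed and $X$ is unknown. For monotone Lipschitz $F$, the
residual after $T$ observations can be made $O(\log T/T)$, within a logarithm of
the optimal rate under full information. If $F$ is $\mu$-strongly monotone and
$L$-Lipschitz with $\mu<L$, however, dimension-free linear convergence is
impossible, and the condition number determines the exponent of a polynomial
rate. For responses with a Lipschitz Jacobian, we prove that the optimal error
of deterministic methods is $T^{-\alpha^*+o(1)}$, where
\[
\alpha^*=1+\frac2\pi\arcsin\frac\mu L .
\]
A fractional sum of past overflows attains this rate, and the lower bound holds
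already for affine $F$ and polyhedral $X$. Without differentiability we obtain
the exponent $1+\frac1\pi\arcsin(\mu/L)$. We also give an almost surely
convergent overflow-only method for stochastic IVIs.

\section{Introduction}
Inverse Variational Inequalities (IVIs) model a regulator who chooses tolls or
taxes so that the equilibrium response of a system meets given constraints
\cite{HHL,HL}. For a nonempty closed convex set $X\subseteq\R^n$ and a response
map $F:\R^n\to\R^n$, the problem is to find $x^*$ with $F(x^*)\in X$ and
\begin{equation}\label{ivi}\tag{IVI}
\ip{y-F(x^*)}{x^*}\ge0,\qquad\forall y\in X.
\end{equation}
For each $\eta>0$, the solutions are the zeros of the residual map
$H(x,\eta)\triangleq F(x)-\PX[F(x)-\eta x]$.

Projection methods converge linearly when $F$ is strongly monotone and Lipschitz
(see \cite{HD} and Remark~\ref{rem:full}). Co-coercive stochastic problems are
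treated in \cite{APJ}, and Tikhonov regularization of monotone problems in
\cite{AH}. Smith, Alizadeh and Jalilzadeh \cite{SAJ} proved an $O(T^{-1/2})$
bound on the squared residual of a regularized projection method under
monotonicity alone. Sharper bounds follow by writing \eqref{ivi} as the inclusion
$0\in F(x)+\partial h(x)$ with $h(x)=\sup_{y\in X}\ip{y}{-x}$. Anchored methods
then give the optimal squared residual $O(T^{-2})$ \cite{YR,COZ}, and
near-optimal stochastic bounds are also available \cite{Ala,LK26}. These methods
observe the response and project onto $X$ at points of their choice.

With the identity as regularizer, the deterministic iteration of \cite{SAJ} is
\[
x_{k+1}=x_k-\theta_k\big(F(x_k)+\lambda_kx_k-\PX[F(x_k)+(\lambda_k-\eta_k)x_k]\big).
\]
Its analysis requires $\eta_k\to\infty$ as $\lambda_k\to0$. The excluded choice
$\eta_k=\lambda_k$ has a special feature: the iteration then depends on the
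problem only through the \emph{overflow}
\[
V(x)\triangleq H(x,0)=F(x)-\PX[F(x)].
\]
This raises our question. \emph{How fast can an IVI be solved from its overflow
alone?}

Methods for monotone equations do not answer it, because $V$ need not be monotone
and its zeros need not be solutions. For example, take
$F(s,t)=(s+t-1,\,t-s)$, which is strongly monotone, and $X=\{0\}\times\R$. Then
$V(s,t)=(s+t-1,0)$ vanishes on a line, the only solution is $x^*=(1,0)$, and
$\ip{V(x)-V(x^*)}{x-x^*}=-1$ at $x=(2,-2)$.

\subsection{Applications}
\textbf{Pricing from Congestion Signals:}
Let $-x$ be a vector of link prices, $F(x)$ the offered load, and
$X=\{a:a\le\bar a\}$. A solution respects the capacities $\bar a$ and charges
only saturated links. Here $V(x)=(F(x)-\bar a)_+$ is the traffic turned away. It
can be counted without measuring the capacities or the slack on other links.
Prices driven by such signals are classical in rate control \cite{KMT}.

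\textbf{Markets with Private Supply Constraints:}
Let $F(x)$ be the demand at prices $-x$, and let $X$ be the set of bundles that a
supplier can deliver. At a solution the demanded bundle maximizes the supplier's
revenue over $X$. If the supplier keeps $X$ private, delivers the nearest
feasible bundle and reports the discrepancy, then the price setter sees exactly
$V(x)$.

\subsection{Contribution}
Let $F$ be $L$-Lipschitz and $\mu$-strongly monotone, where $0\le\mu<L$, and put
\[
\varphi\triangleq\arcsin(\mu/L),\qquad
\alpha^*\triangleq1+2\varphi/\pi,\qquad
\alpha^\circ\triangleq1+\varphi/\pi .
\]
We prove three results, with constants independent of the dimension.
\begin{enumerate}
\item[(i)] The Fractional Overflow (FO) method reaches residual
$O((\log T/T)^{\alpha})$ with $O(T)$ evaluations of $V$. One can take
$\alpha=\alpha^*$ if $F$ is affine, any $\alpha<\alpha^*$ if $F$ has a Lipschitz
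Jacobian, and $\alpha=\alpha^\circ$ in general (Theorems~\ref{thm:main}
and~\ref{thm:smooth}).
\item[(ii)] For $\mu>0$, every deterministic method has worst-case error
$\Omega(T^{-\alpha^*}/\log T)$, even for affine $F$ (Theorem~\ref{thm:lower}).
Thus $\alpha^*$ is the exact exponent for smooth responses. For instance, it is
$4/3$ when $L=2\mu$ and $3/2$ when $L=\sqrt2\mu$. Restricting the feedback raises
the cost of accuracy $\epsilon$ from $O(\log(1/\epsilon))$ to
$\epsilon^{-1/\alpha^*+o(1)}$.
\item[(iii)] For monotone stochastic IVIs, an anchored method that sees only the
overflow of batch averages approaches the solution set almost surely, with
infeasibility $O(1/k)$ at iteration $k$ (Theorem~\ref{thm:stoch}).
\end{enumerate}

Apart from \cite{SAJ}, the closest work concerns best-response methods, since
$-V(x)/\lambda$ minimizes $\ip{F(x)}{v}+h(v)+\frac\lambda2\|v\|^2$ over $v$.
Hofbauer and Sandholm \cite{HS} proved convergence of such dynamics in monotone
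games. Chen and Mazumdar \cite{CM} obtained an $\tilde O(T^{-1/2})$ gap for a
regularized Frank--Wolfe method on monotone variational inequalities, and
\cite{Hough,Harks} treat unregularized best responses. We know of no earlier
complexity analysis of overflow feedback.

For linear equations whose spectrum reaches the origin within a sector, it is
known that polynomial rates depend on the angle of the sector (see \cite{Nev}).
In our setting $F$ is well conditioned, and the slow rate is caused by the
feedback. The upper bounds use Zames--Falb multipliers \cite{ZF} with exponential
weights \cite{LRP,BLR}, the angle of an operator \cite{Gus}, and discrete
fractional sums \cite{Lub}. The lower bound combines the resisting oracle of
\cite{NY} with a cone that we build from Babenko's weighted trigonometric basis
\cite{Bab}.

\section{Preliminaries}
This section fixes the information model and collects basic estimates.

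\textbf{Notation.} The norm on $\R^n$ is Euclidean, $\PX$ is the projection onto
$X$, and $Q\triangleq I-\PX$, so that $V=Q\circ F$. The solution set of
\eqref{ivi} is $S$.

\begin{definition}
An overflow method with $T$ queries is a deterministic rule that chooses
$x_0,\dots,x_T\in\R^n$, where $x_k$ depends on the instance only through
$V(x_0),\dots,V(x_{k-1})$. Its output is $x_T$. It may use $n$, $T$ and the
constants of the problem class, but it is given neither $F$ nor $X$.
\end{definition}

\begin{assumption}\label{ass}
(i) For some $0\le\mu<L$ and all $x,x'$,
\[
\ip{F(x)-F(x')}{x-x'}\ge\mu\|x-x'\|^2,\qquad\|F(x)-F(x')\|\le L\|x-x'\|.
\]
(ii) $S\ne\emptyset$. We fix $x^*\in S$ and a bound $D\ge\|x^*\|$.
\end{assumption}

\begin{lemma}\label{lem:proj}
The maps $\PX$ and $Q$ are nonexpansive. Moreover, $p=\PX[u]$ if and only if
$p\in X$ and $\ip{u-p}{y-p}\le0$ for all $y\in X$.
\end{lemma}

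\begin{lemma}[{\cite[Theorem 3.2]{HD}}]\label{lem:exist}
An IVI with a Lipschitz and strongly monotone map has exactly one solution.
\end{lemma}

\begin{lemma}\label{lem:res}
Under Assumption~\ref{ass}, $H(\cdot,\eta)$ is $(L+\eta)$-Lipschitz, and
$\mu\eta\|x-x^*\|\le(L+\eta)\|H(x,\eta)\|$ for all $x$ and $\eta>0$.
\end{lemma}
\begin{proof}
We have $H(x,\eta)=\mathcal H(F(x),x)$, where
$\mathcal H(y,x)\triangleq y-\PX[y-\eta x]=Q(y-\eta x)+\eta x$. This map is
nonexpansive in $y$ and $\eta$-Lipschitz in $x$, which gives the first claim.

Write $H=H(x,\eta)$ and $p=F(x)-H\in X$. Lemma~\ref{lem:proj} gives
$\ip{H-\eta x}{p-F(x^*)}\ge0$, and \eqref{ivi} gives
$\ip{\eta x^*}{p-F(x^*)}\ge0$. Their sum is
$\ip{H-\eta(x-x^*)}{F(x)-F(x^*)-H}\ge0$. Hence
$\eta\mu\|x-x^*\|^2\le(L+\eta)\|H\|\|x-x^*\|$.
\end{proof}

\begin{remark}\label{rem:full}
With full information and $\mu>0$, one can iterate
$x\mapsto x-H(x,\eta)/\eta=-Q(F(x)-\eta x)/\eta$. For $\eta=L^2/\mu$ this is a
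contraction with factor $\sqrt{1-\mu^2/L^2}$.
\end{remark}

\section{Proposed Method}
The overflow determines the whole Tikhonov regularization path.

\begin{proposition}\label{prop:path}
Let Assumption~\ref{ass} hold and let $\lambda>0$. The equation
$V(x)+\lambda x=0$ has exactly one solution $x_\lambda$, namely the solution of
the IVI with map $F+\lambda I$. For every $\eta>0$,
\[
\|x_\lambda\|\le D,\qquad\mu\|x_\lambda-x^*\|\le\lambda D,\qquad
\|H(x_\lambda,\eta)\|\le\lambda D.
\]
\end{proposition}
\begin{proof}
The equation says that $\PX[F(x)]=F(x)+\lambda x$. By Lemma~\ref{lem:proj} this
is the IVI with map $F+\lambda I$, so Lemma~\ref{lem:exist} applies.

Put $p_\lambda=F(x_\lambda)+\lambda x_\lambda\in X$. Adding
$\ip{F(x^*)-p_\lambda}{x_\lambda}\ge0$ and $\ip{p_\lambda-F(x^*)}{x^*}\ge0$ gives
\[
\mu\|x_\lambda-x^*\|^2+\lambda\ip{x_\lambda}{x_\lambda-x^*}\le0.
\]
The first two bounds follow by Cauchy--Schwarz. The third holds because
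$\mathcal H(p_\lambda,x_\lambda)=0$ and $\mathcal H$ is nonexpansive in its first
argument.
\end{proof}

To compute $x_\lambda$, we choose an order $\alpha\in[1,2]$ and define positive
weights $w_j$ by
\[
W(\zeta)\triangleq(1-\zeta)^{-\alpha}-(1-\zeta)=\sum_{j\ge1}w_j\zeta^j,
\qquad w_1=\alpha+1,\quad w_j=\binom{j+\alpha-1}{j}\ \ (j\ge2).
\]
The first term of $W$ is a sum of order $\alpha$. The second removes the constant
coefficient, which makes the method explicit. Larger orders allow a smaller
$\lambda$ for the same memory length, and the angle $\varphi$ will determine which
orders are stable.

\begin{algorithm}[H]
\caption{Fractional Overflow (FO) method}\label{alg:fo}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\R^n$, order $\alpha\in[1,2]$, real memory length $m\ge4$;
\STATE $\theta=1/(8L)$, \quad $r=1-1/m$, \quad $\lambda=1/(\theta W(r^2))$
\FOR{$k=1,\dots,T$}
\STATE $x_k=x_0-\theta\sum_{j=1}^kw_jr^{2j}\big(V(x_{k-j})+\lambda x_0\big)$
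\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $1-r^2\le\min\{1/2,2/m\}$ and $1-\sqrt r\ge1/(2m)$, we have
\begin{equation}\label{eq:W}
W(r^2)\ge\tfrac34(1-r^2)^{-\alpha}\ge\tfrac3{16}m^\alpha,\qquad
W(r)\le m^\alpha,\qquad W(\sqrt r)\le4m^\alpha,\qquad\lambda\le43Lm^{-\alpha}.
\end{equation}

\section{Convergence Analysis}
Assumption~\ref{ass} holds throughout this section. We study a whole trajectory as
an element of $\ell^2=\ell^2(\mathbb Z;\R^n)$, and write sequences in bold. Let
\[
(Z\ba)_k\triangleq r\ba_{k-1},\qquad\Delta\triangleq I-Z.
\]
Since $\|Z\|<1$, the binomial series defines $\Delta^s$ for every real $s$. These
operators are causal: $(\Delta^s\ba)_k$ depends only on $\ba_j$ with $j\le k$.
Under the Fourier transform, $\Delta^s$ is multiplication by $d(\omega)^s$, where
\[
d(\omega)=1-re^{i\omega},\qquad1/m\le|d(\omega)|\le2,\qquad|\arg d(\omega)|<\pi/2.
\]
Consequently, for $s\ge0$,
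\begin{equation}\label{eq:norms}
\|\Delta^s\|\le2^s,\qquad\|\Delta^{-s}\|\le m^s,\qquad
\|(\Delta^s)^*\ba\|=\|\Delta^s\ba\|.
\end{equation}
Expanding both sides also shows that
\begin{equation}\label{eq:flip}
\ip{\Delta\ba}{\Delta\bb}=\sum_k\ip{r\ba_k-\ba_{k-1}}{r\bb_k-\bb_{k-1}}.
\end{equation}
The first lemma is where the arcsine enters.

\begin{lemma}\label{lem:angle}
Let $\alpha\ge\gamma$, $s=(\alpha+\gamma)/2$ and
$\chi=(\alpha-\gamma)\pi/2\le\varphi$. Suppose that $\bu,\by\in\ell^2$ satisfy
\begin{equation}\label{eq:sector}
\ip{\Delta^s\bu}{\Delta^s\by}\ge\mu\|\Delta^s\bu\|^2,\qquad
\|\Delta^s\by\|\le L\|\Delta^s\bu\|.
\end{equation}
Then $\ip{\Delta^\alpha\bu}{\Delta^\gamma\by}\ge\mu\sin(\varphi-\chi)\|\Delta^s\bu\|^2\ge0$.
\end{lemma}
\begin{proof}
Put $\ba=\Delta^s\bu$, $\bb=\Delta^s\by$, $t=(\alpha-\gamma)/2$ and
$U=(\Delta^{-t})^*\Delta^t$. The left side equals $\ip{U\ba}{\bb}$. If $\bb=0$,
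then $\mu\|\ba\|^2=0$ and the claim holds. Otherwise $\ba\ne0$, and by
\eqref{eq:sector} the angle between $\ba$ and $\bb$ is at most $\pi/2-\varphi$.

The multiplier of $U$ is $e^{2it\arg d(\omega)}$, whose phase lies in
$[-\chi,\chi]$. By Parseval's identity, $\|U\ba\|=\|\ba\|$ and
$\ip{U\ba}{\ba}\ge\cos\chi\,\|\ba\|^2$. The triangle inequality for angles shows
that the angle between $U\ba$ and $\bb$ is at most $\pi/2-(\varphi-\chi)$. The
claim follows because $\|\bb\|\ge\mu\|\ba\|$.
\end{proof}

Now let $\{x_k\}$ be generated by Algorithm~\ref{alg:fo}. Put $e_k=x_k-x_\lambda$
and $\tau_k=\sum_{j>k}w_jr^{2j}/W(r^2)$. For a fixed $K\ge0$, define
\[
\bg_k=r^{-k}\big(V(x_k)-V(x_\lambda)\big)\quad(0\le k\le K),\qquad
\bff_k=r^{-k}\tau_ke_0\quad(k\ge0),
\]
with all other entries zero, and set
\begin{equation}\label{eq:split}
\bu\triangleq-\theta\Delta^{-\alpha}\bg,\qquad\be\triangleq\bff+\bu+\theta\Delta\bg.
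\end{equation}

\begin{lemma}\label{lem:rep}
We have $\be_k=0$ for $k<0$ and $\be_k=r^{-k}e_k$ for $0\le k\le K+1$. Moreover,
\[
\sup_k\|\bff_k\|\le22\|e_0\|,\qquad\|\bff\|\le22\sqrt m\,\|e_0\|,\qquad
\|\Delta\bff\|\le7\|e_0\|.
\]
\end{lemma}
\begin{proof}
Since $V(x_\lambda)=-\lambda x_\lambda$ and $\theta\lambda W(r^2)=1$, the update
reads
\[
e_k=\tau_ke_0-\theta\sum_{j=1}^kw_jr^{2j}\big(V(x_{k-j})-V(x_\lambda)\big).
\]
For $k\le K+1$, multiplying by $r^{-k}$ gives the $k$th entry of
$\bff-\theta W(Z)\bg=\be$. The entries with $k<0$ vanish by causality.

By \eqref{eq:W}, $\tau_k\le r^{3k/2}W(\sqrt r)/W(r^2)\le22r^{3k/2}$. Thus
$\|\bff_k\|\le22r^{k/2}\|e_0\|$, which gives the first two bounds. Finally,
$r\bff_k-\bff_{k-1}$ equals $re_0$ for $k=0$ and $-r^{k+1}w_ke_0/W(r^2)$ for
$k\ge1$. So \eqref{eq:flip} gives
$\|\Delta\bff\|\le(1+W(r)/W(r^2))\|e_0\|\le7\|e_0\|$.
\end{proof}

The next lemma is a weighted Zames--Falb inequality. For projections it has a
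short direct proof.

\begin{lemma}\label{lem:zf}
Let $\by\in\ell^2$ vanish for $k<0$ and satisfy
$\by_k=r^{-k}(F(x_k)-F(x_\lambda))$ for $0\le k\le K$. Then
$\ip{\bg}{\Delta^\gamma\by}\ge\frac12\|\Delta^\gamma\bg\|^2$ for every
$\gamma\in(0,1]$.
\end{lemma}
\begin{proof}
Recall that $p_\lambda=\PX[F(x_\lambda)]$. Let $q_k=\PX[F(x_k)]-p_\lambda$ for
$0\le k\le K$, and $q_k=0$ for $k<0$. Then $(\by-\bg)_k=r^{-k}q_k$ for $k\le K$,
and $\phi_k\triangleq-\ip{V(x_\lambda)}{q_k}\ge0$ by Lemma~\ref{lem:proj}.

Fix $j\ge1$ and $0\le k\le K$. By convexity, $p_\lambda+r^{2j}q_{k-j}\in X$, so
Lemma~\ref{lem:proj} gives $\ip{V(x_k)}{q_k-r^{2j}q_{k-j}}\ge0$. Hence
\[
\ip{V(x_k)-V(x_\lambda)}{q_k-r^{2j}q_{k-j}}\ge\phi_k-r^{2j}\phi_{k-j}.
\]
Multiplying by $r^{-2k}$ and summing over $0\le k\le K$, we obtain
\[
\ip{\bg}{(I-Z^j)(\by-\bg)}\ge\sum_{k=K-j+1}^Kr^{-2k}\phi_k\ge0.
\]
For $\gamma\in(0,1]$ we have $1-(1-\zeta)^\gamma=\sum_{j\ge1}c_j\zeta^j$ with
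$c_j\ge0$ and $\sum_jc_j=1$. Thus $\Delta^\gamma=\sum_jc_j(I-Z^j)$, and
$\ip{\bg}{\Delta^\gamma\by}\ge\ip{\bg}{\Delta^\gamma\bg}$. The same expansion
gives $\|\bg-\Delta^\gamma\bg\|\le\|\bg\|$, that is,
$\ip{\bg}{\Delta^\gamma\bg}\ge\frac12\|\Delta^\gamma\bg\|^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\le\alpha\le\alpha^\circ$, or let $F$ be affine and
$1\le\alpha\le\alpha^*$. For $T\ge120$, run Algorithm~\ref{alg:fo} with $x_0=0$
and $m=T/(6\ln T)$. Then, for every $\eta>0$,
\[
\|H(x_T,\eta)\|\le(54L+11\eta)D\Big(\frac{6\ln T}T\Big)^{\alpha},\qquad
\mu\|x_T-x^*\|\le54LD\Big(\frac{6\ln T}T\Big)^{\alpha}.
\]
\end{theorem}
\begin{proof}
The condition on $T$ ensures $m\ge4$. Take $K=T$ and define
\[
\mathcal F(\ba)_k\triangleq r^{-k}\big(F(x_\lambda+r^k\ba_k)-F(x_\lambda)\big),
\]
an $L$-Lipschitz map of $\ell^2$. We choose $\gamma$ so that
Lemma~\ref{lem:angle} applies to $\bu$ and $\mathcal F(\bu)$.

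If $F$ is affine, take $\gamma=1$. Then $\chi=(\alpha-1)\pi/2\le\varphi$. The map
$\mathcal F$ applies the linear part of $F$ to each entry, so it commutes with
$\Delta^s$, and \eqref{eq:sector} holds.

Otherwise take $\gamma=2-\alpha$. Then $s=1$ and $\chi=(\alpha-1)\pi\le\varphi$.
With $v_k=x_\lambda+r^k\bu_k$,
\[
r\bu_k-\bu_{k-1}=r^{1-k}(v_k-v_{k-1}),\qquad
r\mathcal F(\bu)_k-\mathcal F(\bu)_{k-1}=r^{1-k}\big(F(v_k)-F(v_{k-1})\big).
\]
So \eqref{eq:sector} follows from \eqref{eq:flip} and Assumption~\ref{ass}.

Since $\theta\bg=-\Delta^\alpha\bu$, in both cases
$\ip{\bg}{\Delta^\gamma\mathcal F(\bu)}\le0$. Put $A=\|\Delta^\gamma\bg\|$, so
that $\|\Delta\bg\|\le2A$. By Lemma~\ref{lem:rep}, Lemma~\ref{lem:zf} applies to
$\by=\mathcal F(\be)$. Using \eqref{eq:norms} and \eqref{eq:split},
\[
\tfrac12A^2\le\ip{\bg}{\Delta^\gamma(\mathcal F(\be)-\mathcal F(\bu))}
\le LA\big(\|\bff\|+2\theta A\big)=LA\|\bff\|+\tfrac14A^2.
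\]
Hence $A\le4L\|\bff\|$. It follows that $\theta\|\Delta\bg\|\le\|\bff\|$ and
$\|\bu\|\le\theta m^{\alpha+\gamma}A\le\frac12m^3\|\bff\|$, so
$\|\be\|\le m^3\|\bff\|$. Now $r^T\le T^{-6}\le m^{-6}$ and
$\|e_0\|=\|x_\lambda\|\le D$. Lemma~\ref{lem:rep} therefore gives
\[
\|x_T-x_\lambda\|\le r^T\|\be\|\le22m^{-5/2}D\le11m^{-\alpha}D.
\]
Combine this with Proposition~\ref{prop:path}, Lemma~\ref{lem:res} and
$\lambda\le43Lm^{-\alpha}$.
\end{proof}

\begin{remark}
For $\mu=0$, Theorem~\ref{thm:main} gives $\|H(x_T,\eta)\|^2=O(\log^2T/T^2)$ for
every monotone Lipschitz $F$. When $X=\{0\}$ we have $V=H(\cdot,\eta)=F$, and the
lower bound $\Omega(L^2D^2/T^2)$ for monotone equations \cite{YR} applies. So for
monotone problems, overflow feedback costs at most a logarithmic factor.
\end{remark}

For smooth nonlinear responses, one restart recovers the affine exponent.

\begin{theorem}\label{thm:smooth}
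Let $\mu>0$, let the Jacobian of $F$ be $L'$-Lipschitz in operator norm, and fix
$\alpha\in[\alpha^\circ,\alpha^*)$. With $m=T/(6\ln T)$, run
Algorithm~\ref{alg:fo} for $T$ steps from $0$ with order $\alpha^\circ$. Then run
it for $T$ steps from the resulting point with order $\alpha$. There is $T_0$,
depending only on $\mu/L$, $\alpha$ and $L'D/L$, such that for $T\ge T_0$ the
final point $\hat x$ satisfies
\[
\mu\|\hat x-x^*\|\le54LD\Big(\frac{6\ln T}T\Big)^{\alpha}.
\]
\end{theorem}
\begin{proof}
See Appendix A. We show there that the second run stays in a ball on which the
nonlinearity of $F$ is dominated by the positive term in Lemma~\ref{lem:angle}.
\end{proof}

\subsection{Stochastic IVI}
Suppose now that $F(x)=\mathbb E[G(x,\xi)]$ and that we observe the overflow of a
batch average,
\[
\hat V_N(x)\triangleq Q\Big(\frac1N\sum_{j=1}^NG(x,\xi_j)\Big).
\]
This is the information used by the stochastic method of \cite{SAJ} with the
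identity regularizer and $\eta_k=\lambda_k$. We assume that each average of $N$
samples differs from $F$ at the query point by an error with second moment at most
$\nu^2/N$.

Algorithm~\ref{alg:ao} is the fast extragradient recursion of Lee and Kim
\cite{LK21}, applied to $\hat V_N$. Their analysis does not cover the map $V$, so
we use a different potential.

\begin{algorithm}[H]
\caption{Anchored Overflow (AO) method}\label{alg:ao}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0=0$, $\theta=1/(2L)$, batch sizes $\{N_k\}$;
\FOR{$k=0,1,\dots$}
\STATE $z_k=\frac k{k+1}\big(x_k-\theta\hat V_{N_k}(x_k)\big)$
\STATE $x_{k+1}=\frac k{k+1}x_k-\theta\hat V_{N_k}(z_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stoch}
Let $N_k=\lceil(k+1)^{3+\delta}\rceil$ with $\delta>0$. There is a random variable
$B$ with $\mathbb E[B^2]\le16L^2D^2+6\nu^2(1+1/\delta)$ such that, for all $k\ge1$
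and $y\in X$,
\[
\dist(F(x_k),X)\le\frac Bk,\qquad\ip{y-F(x_k)}{x_k}\ge-\frac{B^2}{8Lk},\qquad
\|x_k\|\le\frac{4B}L.
\]
In particular, $\dist(x_k,S)\to0$ almost surely. If $\nu=0$, then
$\ip{y-F(x_k)}{x_k}\ge0$ for all $k$ and $y\in X$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{A Worst-Case Instance}
We now show that the exponent $\alpha^*$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $0<\mu<L$, $D>0$, $T\ge1$ and $n\ge3T+2$. For every overflow method with $T$
queries, there are an affine map $F$ satisfying Assumption~\ref{ass} and a
polyhedral cone $X\subseteq\R^n$ such that $\|x^*\|=D$ and
\[
\|x_T-x^*\|\ge\frac{c\,D}{T^{\alpha^*}(1+\ln T)},
\]
where $c>0$ depends only on $\mu/L$.
\end{theorem}
\begin{proof}
Below, $c$ and $C$ denote positive constants that depend only on
$q\triangleq\mu/L$. Set
\[
N=2T,\quad\ell=1+\ln N,\quad\beta^*=2-\alpha^*\in(0,1),\quad
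\beta=\beta^*(1-1/\ell),\quad\delta=\frac{1-q}{2\ell}.
\]
Then $N^\beta\ge N^{\beta^*}/e$. Since $\cos(\beta^*\pi/2)=q$, concavity of the
cosine gives $\cos(\beta\pi/2)\ge q+2\delta$.

\emph{Step 1: a well-conditioned triangular form.}
Let $E$ be the space of real polynomials $p(z)=\sum_{l=1}^Np_lz^l$. Put $a_l=z^l$
and $E_j=\operatorname{span}\{a_1,\dots,a_j\}$, with $E_0=\{0\}$. Write $\oint$
for the mean over the unit circle. Define an inner product and an operator $M$ on
$E$ by
\[
\ip p{p'}=\oint p\,\overline{p'}\,|1-z|^{-\beta},\qquad
\ip{Mp}{p'}=\oint p\,\overline{p'}\,(1-\bar z)^{-\beta}.
\]
Both integrals converge because $\beta<1$, and both are real by the symmetry
$z\mapsto\bar z$. The two weights have the same modulus, and the argument of the
second lies in $[-\beta\pi/2,\beta\pi/2]$. Hence
\begin{equation}\label{eq:M}
\|M\|\le1,\qquad\ip{Mp}p\ge(q+2\delta)\|p\|^2.
\end{equation}
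The Fourier series of $(1-\bar z)^{-\beta}$ contains no positive power of $z$.
Also, $|1-z|^{-\beta}$ is the squared modulus of $(1-z)^{-\beta/2}$, whose Taylor
coefficients are positive and begin with $1$. So, with $\Gamma=\|a_1\|^2\in[1,C]$,
\begin{equation}\label{eq:tri}
\ip{Ma_i}{a_l}=0\quad(l>i),\qquad0\le\ip{a_i}{a_l}\le\Gamma\quad(\text{all }i,l).
\end{equation}

Let $\Lambda_j=z+\dots+z^j$. For $j\le N$ and $z=e^{i\omega}$ with
$|\omega|\le\pi$, we have $|\Lambda_j|\le\min\{N,\pi/|\omega|\}$ and
$2|\omega|/\pi\le|1-z|\le|\omega|$. Splitting the integrals at $|\omega|=1/N$
gives
\begin{equation}\label{eq:int}
\begin{gathered}
\oint|\Lambda_T|^2|1-z|^{-\beta}\le CN^{1+\beta},\\
\oint|\Lambda_N|^2|1-z|^{\beta}\le CN^{1-\beta},\qquad
\oint|\Lambda_N|^4|1-z|^{\beta}\le CN^{3-\beta},
\end{gathered}
\end{equation}
uniformly for $0\le\beta\le\beta^*$. For $1\le l\le N$, the coefficient of $z^l$
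is $1$ in $\Lambda_N$ and $l$ in $z^{-1}\Lambda_N^2$. By Parseval's identity and
Cauchy--Schwarz,
\begin{equation}\label{eq:func}
\Big|\sum_lp_l\Big|\le CN^{(1-\beta)/2}\|p\|,\qquad
\Big|\sum_llp_l\Big|\le CN^{(3-\beta)/2}\|p\|.
\end{equation}

\emph{Step 2: the instance.}
Define $u\in E$ by $\ip u{a_l}=\Gamma l$ for all $l$. By \eqref{eq:func},
$\|u\|\le C_0N^{(3-\beta)/2}$ for a constant $C_0\ge\Gamma$ depending only on $q$.
Put $\varepsilon=\delta N^{-(3-\beta)/2}/C_0$. Then $\varepsilon\|u\|\le\delta$
and $\varepsilon^2\Gamma N\le1/2$. On $\R\times E$, let
$\hat a_l=(1,\varepsilon a_l)$ and
\[
F(\sigma,p)=\big(\sigma-1,\ Mp+\varepsilon(1-\sigma)u\big),\qquad
X=\{y:\ip{\hat a_l}y\ge0,\ l=1,\dots,N\}.
\]
The linear part of $F$ is within $\delta$ of $\operatorname{diag}(1,M)$. By
\eqref{eq:M}, $F$ is $(1+\delta)$-Lipschitz and strongly monotone with modulus
$q+\delta\ge q(1+\delta)$. With $t=1-\sigma$,
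\begin{equation}\label{eq:slack}
\ip{\hat a_l}{F(\sigma,p)}=-t(1-\varepsilon^2\Gamma l)+\varepsilon\ip{Mp}{a_l}.
\end{equation}

\emph{Step 3: each query reveals one direction.}
We claim that
\begin{equation}\label{eq:chain}
V(\R\times E_j)\subseteq\R\times E_{j+1}\qquad(0\le j<N).
\end{equation}
Let $p\in E_j$. Project $F(\sigma,p)$ onto the larger cone defined by the first
$j+1$ constraints. The projection has the form
$y=F(\sigma,p)+\sum_{i\le j+1}b_i\hat a_i$ with $b_i\ge0$. Put $b=\sum_ib_i$. By
\eqref{eq:tri} and \eqref{eq:slack}, for $l\ge j+1$,
\[
s_l\triangleq\ip{\hat a_l}y
=-t(1-\varepsilon^2\Gamma l)+b+\varepsilon^2\sum_{i\le j+1}b_i\ip{a_i}{a_l}.
\]
If $t\le b$, then $s_l\ge0$, because $0\le1-\varepsilon^2\Gamma l\le1$. If $t>b$,
then for $l>j+1$ we have $s_l\ge s_{j+1}+\varepsilon^2\Gamma(t-b)\ge0$. In both
cases $y\in X$. Thus $y=\PX[F(\sigma,p)]$ and
$V(\sigma,p)=-\sum_{i\le j+1}b_i\hat a_i$, which proves \eqref{eq:chain}.

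\emph{Step 4: the solution is far from $\R\times E_T$.}
Since $X$ is a cone, the solution $x^*$ lies in its dual cone and satisfies
$\ip{F(x^*)}{x^*}=0$. By Farkas' lemma,
\[
x^*=\sum_lp_l\hat a_l=(\sigma,\varepsilon p),\qquad
p_l\ge0,\quad\sigma=\sum_lp_l,\quad p=\sum_lp_la_l.
\]
By \eqref{eq:slack}, $F(0)\notin X$, so $\sigma>0$. With $t=1-\sigma$, the
orthogonality relation reads
\[
\varepsilon^2\ip{Mp}p=t\sum_lp_l(1-\varepsilon^2\Gamma l).
\]
The left side is positive, so $t>0$. In particular $\sigma<1$ and $\|x^*\|\le2$.
The right side is at most $t\sigma$. By \eqref{eq:M} and \eqref{eq:func}, the left
side is at least $c\varepsilon^2N^{\beta-1}\sigma^2$. Since $t+\sigma=1$ and
$\varepsilon^2N^{\beta-1}\le1$, we conclude that $t\ge c\varepsilon^2N^{\beta-1}$.

Next, $F(x^*)\in X$ and \eqref{eq:slack} give $\varepsilon^2\ip{Mp}{a_l}\ge t/2$
for every $l$. Let $a=\sum_{l>T}a_l=z^T\Lambda_T$. For any $p'\in E_T$,
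\eqref{eq:M} and \eqref{eq:tri} yield
\[
\|\varepsilon p-p'\|\,\|a\|\ge\ip{M(\varepsilon p-p')}a=\varepsilon\ip{Mp}a
\ge\frac{Tt}{2\varepsilon}\ge c\varepsilon N^\beta.
\]
By \eqref{eq:int}, $\|a\|\le CN^{(1+\beta)/2}$. Therefore
\begin{equation}\label{eq:far}
\dist(x^*,\R\times E_T)\ge c\varepsilon N^{(\beta-1)/2}\ge c\delta N^{\beta-2}
\ge\frac{c\|x^*\|}{T^{\alpha^*}(1+\ln T)}.
\end{equation}
Replace $F$ by $x\mapsto\frac L{1+\delta}\,sF(x/s)$ with $s=D/\|x^*\|$. The new
map satisfies Assumption~\ref{ass} with the prescribed $\mu$ and $L$. Since $X$ is
a cone, the solution is multiplied by $s$, and \eqref{eq:chain} and \eqref{eq:far}
remain valid.

\emph{Step 5: arbitrary methods.}
For a linear isometry $J:\R\times E\to\R^n$, define
\[
F_J(x)=JF(J^*x)+L(I-JJ^*)x,\qquad X_J=\{y:J^*y\in X\}.
\]
This instance has the same constants, solution $Jx^*$, and overflow $JV(J^*x)$.
Take an orthonormal basis $v_0,\dots,v_N$ such that $v_0,\dots,v_j$ span
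$\R\times E_j$. We construct $J$ while the method runs.

Fix any unit vector $Jv_0$. After the query $x_j$ with $j<T$, choose a unit vector
$Jv_{j+1}$ orthogonal to $x_0,\dots,x_j$ and to the earlier columns. After the
output $x_T$, choose the remaining orthonormal columns orthogonal to
$x_0,\dots,x_T$. This is possible since $n\ge(N+1)+(T+1)$.

Then $J^*x_j\in\R\times E_j$ for all $j\le T$. By \eqref{eq:chain}, the answer to
$x_j$ depends only on $Jv_0,\dots,Jv_{j+1}$, so all answers agree with the final
$J$. Finally, $\|x_T-Jx^*\|\ge\|J^*x_T-x^*\|$, and \eqref{eq:far} applies.
\end{proof}

\begin{corollary}[Arcsine law]
Fix $0<\mu<L$, $L'\ge0$ and $D>0$. Consider all instances, in all dimensions, that
satisfy Assumption~\ref{ass} and have an $L'$-Lipschitz Jacobian. The smallest
worst-case value of $\|x_T-x^*\|$ over overflow methods with $T$ queries is
\[
T^{-1-\frac2\pi\arcsin(\mu/L)+o(1)}.
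\]
The same holds for $\|H(x_T,\eta)\|$, for each fixed $\eta>0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:smooth} with $\lfloor T/2\rfloor$ steps per run and $\alpha$
arbitrarily close to $\alpha^*$. Theorem~\ref{thm:lower} gives the reverse bound.
The two error measures are equivalent by Lemma~\ref{lem:res}.
\end{proof}

\section{Conclusions}
The overflow contains enough information to solve a monotone IVI at nearly the
full-information rate. Under strong monotonicity it does not permit dimension-free
linear convergence, and the optimal exponent for smooth responses is
$1+\frac2\pi\arcsin(\mu/L)$. Several questions remain. For responses that are only
Lipschitz, our bounds place the exponent between $\alpha^\circ$ and $\alpha^*$ but
do not determine it. The lower bound concerns deterministic methods that are not
given $X$, so it leaves open randomized methods and special targets such as boxes.
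We also do not claim that the batch sizes in Theorem~\ref{thm:stoch} are optimal.

\appendix
\section*{Appendix A: Proof of Theorem \ref{thm:smooth}}
We may assume $L'>0$. All notation refers to the second run, and $C$ denotes
constants depending only on $\mu/L$ and $\alpha$. By Theorem~\ref{thm:main},
Proposition~\ref{prop:path} and \eqref{eq:W},
\begin{equation}\label{eq:warm}
\|e_0\|\le\|x_0-x^*\|+\|x^*-x_\lambda\|\le CDm^{-\alpha^\circ}.
\end{equation}
Set
\[
t=\frac{\alpha-1}2,\quad s=1+t,\quad c_0=\mu\sin(\varphi-t\pi)>0,\quad
\delta=\frac{c_0}{36m^t}\le L,\quad R=\frac\delta{L'}.
\]
The Jacobian $M=F'(x_\lambda)$ satisfies $\|M\|\le L$ and
$\ip{Mv}v\ge\mu\|v\|^2$. The remainder $F(x_\lambda+v)-F(x_\lambda)-Mv$ is
$\delta$-Lipschitz on the ball $\|v\|\le R$. Composing it with the projection onto
this ball gives a globally $\delta$-Lipschitz map $\Psi$ with $\Psi(0)=0$.

Suppose that $\|e_k\|\le R$ for $0\le k\le K$, and use the sequences
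\eqref{eq:split} for this $K$. Put $\bv_k=r^{-k}\Psi(r^k\be_k)$. By
\eqref{eq:flip}, $\|\Delta\bv\|\le\delta\|\Delta\be\|$. The sequence
$\by=M\be+\bv$ satisfies the hypothesis of Lemma~\ref{lem:zf}.

Let $A=\|\Delta^s\bu\|$. Lemma~\ref{lem:angle} with $\gamma=1$ gives
$\theta\ip{\bg}{\Delta M\bu}\le-c_0A^2$. Hence Lemma~\ref{lem:zf} with $\gamma=1$
yields
\begin{equation}\label{eq:local}
\tfrac12\|\Delta\bg\|^2\le-\frac{c_0}\theta A^2+\theta L\|\Delta\bg\|^2
+\|\bg\|\big(L\|\Delta\bff\|+\delta\|\Delta\be\|\big).
\end{equation}
Since $\alpha=s+t$, \eqref{eq:norms} gives $\theta\|\bg\|\le2A$,
$\|\Delta\bu\|\le m^tA$ and $\theta\|\Delta^2\bg\|\le8A$. Thus
$\|\Delta\be\|\le\|\Delta\bff\|+9m^tA$. As $\theta L<1/2$, \eqref{eq:local}
implies
\[
c_0A^2\le2A\big(2L\|\Delta\bff\|+9\delta m^tA\big)
=4LA\|\Delta\bff\|+\tfrac12c_0A^2.
\]
By Lemma~\ref{lem:rep}, $A\le56L\|e_0\|/c_0\le C\|e_0\|$.

We now bound individual entries. For $|\omega|\le\pi$,
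\[
|d(\omega)|^2=m^{-2}+4r\sin^2(\omega/2)\ge m^{-2}+\omega^2/4.
\]
Fourier inversion, Cauchy--Schwarz and $s\ge1$ give
\[
\|\bu_k\|^2\le\frac{A^2}{2\pi}\int_{-\pi}^\pi|d(\omega)|^{-2s}\,d\omega
\le\frac{A^2m^{2s-1}}\pi\int_\R\frac{dv}{(1+v^2)^s}\le m^\alpha A^2.
\]
Therefore $\|\be_{K+1}\|\le22\|e_0\|+m^{\alpha/2}A+4A$. So, for a constant
$C_1\ge1$ depending only on $\mu/L$ and $\alpha$,
\begin{equation}\label{eq:boot}
\|e_{K+1}\|\le C_1m^{\alpha/2}r^{K+1}\|e_0\|.
\end{equation}
By \eqref{eq:warm},
\[
C_1m^{\alpha/2}\|e_0\|/R\le C(L'D/L)\,m^{\alpha-1/2-\alpha^\circ}.
\]
Since $\alpha^\circ=(1+\alpha^*)/2$, the exponent is less than
$(\alpha^*-2)/2<0$. For large $T$ the right side is therefore at most $1$. Then
$\|e_0\|\le R$, and induction on $K$ proves $\|e_{K+1}\|\le R$ and \eqref{eq:boot}
for all $K<T$.

Since $r^T\le T^{-6}$, we get $\|e_T\|\le CDm^{-5}\le11Dm^{-\alpha}$ for large
$T$. Adding $\mu\|x_\lambda-x^*\|\le43LDm^{-\alpha}$ completes the proof.\qed

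\section*{Appendix B: Proof of Theorem \ref{thm:stoch}}
Define $\Pi(v,y)=\sup_{p\in X}\ip v{y-p}$. This function is sublinear in $v$, and
\begin{equation}\label{eq:pi}
\Pi(v,y')=\Pi(v,y)+\ip v{y'-y},\qquad\Pi(v,y)\ge\ip v{Q(y)}.
\end{equation}
If $w=-Q(\bar y)$, then $\Pi(w,y)=\ip w{y-\PX[\bar y]}$ by Lemma~\ref{lem:proj}.
Expand the squared norm of $y-\bar y=(y-\PX[\bar y])+w$ and use
$\|y-\PX[\bar y]\|\ge\|Q(y)\|$. This gives
\begin{equation}\label{eq:piup}
2\Pi(w,y)\le\|y-\bar y\|^2-\|w\|^2-\|Q(y)\|^2.
\end{equation}

Write $F_k=F(x_k)$, $V_k=V(x_k)$ and $\psi_k=\Pi(x_k,F_k)$. Let $\epsilon_k$ and
$\epsilon_k'$ be the sampling errors at $x_k$ and $z_k$, and put
$b_k=\frac12\|\epsilon_k\|+\|\epsilon_k'\|$. Fix $k$ and set $\tau=k/(k+1)$,
$\bar y=F(z_k)+\epsilon_k'$ and $w=-Q(\bar y)$. Then
$x_{k+1}=\tau x_k+\theta w$. Monotonicity between $x_k$ and $x_{k+1}$ gives
\[
\ip{x_k}{F_{k+1}-F_k}\le\theta(k+1)\ip w{F_{k+1}-F_k}.
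\]
With sublinearity and \eqref{eq:pi}, we obtain
\begin{align*}
(k+1)\psi_{k+1}&\le k\psi_k+k\ip{x_k}{F_{k+1}-F_k}+\theta(k+1)\Pi(w,F_{k+1})\\
&\le k\psi_k+\theta(k+1)^2\big[\Pi(w,F_{k+1})-\tau\Pi(w,F_k)\big].
\end{align*}
By \eqref{eq:pi} and \eqref{eq:piup}, twice the bracket is at most
\[
\|F_{k+1}-\bar y\|^2-\|w+\tau V_k\|^2+\tau^2\|V_k\|^2-\|V_{k+1}\|^2.
\]
Since $x_{k+1}-z_k=\theta(w+\tau\hat V_{N_k}(x_k))$, we have
$\|F_{k+1}-\bar y\|\le\frac12\|w+\tau V_k\|+b_k$. The inequality
$(a/2+b)^2\le a^2+\frac43b^2$ bounds the first two terms together by
$\frac43b_k^2$. Summing over the iterations,
\begin{equation}\label{eq:pot}
k\psi_k+\frac\theta2k^2\|V_k\|^2\le\theta\Xi,\qquad
\Xi\triangleq\frac23\sum_{j\ge0}(j+1)^2b_j^2.
\end{equation}
As $\mathbb E[b_j^2]\le9\nu^2/(4N_j)$, we have
$\mathbb E[\Xi]\le\frac32\nu^2(1+1/\delta)$. Define $B^2=16L^2D^2+4\Xi$.

By \eqref{eq:pot}, $\psi_k\le\theta\Xi/k\le B^2/(8Lk)$. This proves the second
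bound of the theorem and the claim for $\nu=0$. Monotonicity and \eqref{ivi} give
\[
\psi_k\ge\ip{x_k}{F_k-F(x^*)}\ge\ip{x^*}{F_k-F(x^*)}\ge\ip{x^*}{V_k}\ge-D\|V_k\|.
\]
So $v=k\|V_k\|$ satisfies $v^2\le4LDv+2\Xi\le\frac12v^2+8L^2D^2+2\Xi$. Hence
$v\le B$, which is the first bound.

For the third bound, note that $(k+1)b_k\le B$ and $(k+1)\|V_k\|\le2B$ for all
$k\ge0$, using $\|V_0\|\le LD$. Since $V$ is $L$-Lipschitz,
\[
\|w\|\le\|V_k\|+L\|z_k-x_k\|+\|\epsilon_k'\|
\le\tfrac32\|V_k\|+\frac{L\|x_k\|}{k+1}+b_k.
\]
Thus $(k+1)\|x_{k+1}\|\le(k+\frac12)\|x_k\|+2B/L$, and $\|x_k\|\le4B/L$ follows by
induction.

Almost surely $B<\infty$. The iterates are then bounded, and the first two bounds
show that every limit point solves \eqref{ivi}. Hence $\dist(x_k,S)\to0$.\qed

\end{document}
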